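\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}

\begin{document}

\title{Exact Duality Certificates of Polynomial Circuit Size for the Second-Order Cone Relaxation of\\ AC Optimal Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the second-order cone program (SOCP) relaxation of AC optimal power flow with rational data, finite voltage and current limits, and an affine or convex quadratic cost. On any network, and without Slater's condition, every rational number below the optimal value is proved to be a lower bound by an exactly feasible dual solution that has an arithmetic circuit of polynomial size. The same argument places the exact feasibility problem of general rational SOCPs in $\NP^{\PosSLP}\cap\coNP^{\PosSLP}$, where PosSLP is the problem of deciding the sign of a circuit. Conversely, the relaxation is PosSLP-hard to decide exactly, on radial networks with a nonseparable quadratic cost and on meshed networks with fixed-voltage buses and no cost. Hence it has polynomial-time checkable certificates, as linear programs do, if and only if $\PosSLP\in\NP$. The circuits are shown to exist; no efficient way of finding them is claimed.
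\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{econd-order} cone program (SOCP) relaxations of AC optimal power flow (OPF) \cite{jabr,farivar,low} are replacing the linear programming (LP) based DC model in many studies. Decomposition, bilevel planning and contingency analysis \cite{lin,haghighat,wu} use these relaxations through their duals. For an LP, duality gives more than the equality of two optimal values. Every valid bound is proved by a dual solution that is short and can be checked exactly, however degenerate the instance is.

Cao, Wang and Zeng \cite{cao} asked when the dual of the conic model can be trusted in the same way. They gave closed-form conditions for strict feasibility in radial networks, all of which require that every bus can have zero injection. Equality of the optimal values in fact follows from boundedness alone (Remark~\ref{rmk:gap}). The difficulty is whether a dual solution that proves a given bound can be written down. The dual optimum may be unattained, and rational solutions of conic programs may need exponentially many bits \cite{porkolab,pataki}.

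Numerical work on the dual of OPF relaxations \cite{oustry,rafiei} does not address this question. In conic optimization, Ramana \cite{ramana} showed that semidefinite feasibility, which includes SOCP feasibility, is in $\NP\cap\coNP$ in the real number model, where a certificate may be an arbitrary real vector. Pataki and Touzov \cite{pataki} asked whether solutions of exponential size can be represented in polynomial space, and gave a partial answer. Tarasov and Vyalyi \cite{tarasov} showed that semidefinite feasibility is at least as hard as PosSLP, the problem of deciding the sign of an arithmetic circuit \cite{allender}. To our knowledge, certificates of polynomial circuit size were not known for SOCPs, or even for convex quadratic inequalities.

This paper proves the following results for rational data. In the OPF statements, voltage and current limits are finite and the cost is affine or convex quadratic.
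\begin{enumerate}
\item On any network, every rational strict lower bound on the relaxation, and its infeasibility, is proved by an ordinary dual vector that has a circuit of polynomial size (Theorem~\ref{thm:opf}).
\item Feasibility of a general SOCP is in $\NP^{\PosSLP}\cap\coNP^{\PosSLP}$, and every strictly feasible SOCP has a feasible point of polynomial circuit size (Theorem~\ref{thm:socp}).
\item Deciding a bound on the optimal value, or attainment of the dual optimum, is PosSLP-hard in the radial model of \cite{cao} with a nonseparable quadratic cost. So is feasibility on meshed networks with fixed-voltage buses (Theorem~\ref{thm:hard}).
\end{enumerate}
Therefore each of these decision problems is in NP if and only if PosSLP is (Corollary~\ref{cor:equiv}).

The main step recovers a nearly optimal primal-dual pair from the exponents and leading digits of two numbers per cone. It uses a regularized Newton method, in the spirit of stabilized sequential quadratic programming \cite{wright}. The method slows down only near linearly many critical scales, an idea related to the crossover events of Vavasis and Ye \cite{vavasis}. Encoding Newton iterates by circuits follows \cite{allender,esy}.

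\section{Conic AC Optimal Power Flow Model and Its Dual}

Let $(\mathcal N,\mathcal E)$ be a network with oriented branches and impedances $z_{ij}=r_{ij}+\mathbf i x_{ij}$. The variables are the injections $s_i=p_i+\mathbf i q_i$, the sending-end flows $S_{ij}$, the squared voltages $v_i$ and the squared currents $\ell_{ij}$. The relaxed branch flow model \cite{baran,farivar} is
\begin{align}
\textbf{OPF-SOCP}:\quad \min\ & f(p,v,\ell) \label{eq:obj}\\
\text{s.t. }\ & s_i=\sum_{j:i\to j}S_{ij}-\sum_{k:k\to i}(S_{ki}-z_{ki}\ell_{ki}), && \forall i\in\mathcal N \label{eq:bal}\\
& v_i-v_j=2\,\mathrm{Re}(\bar z_{ij}S_{ij})-|z_{ij}|^2\ell_{ij}, && \forall (i,j)\in\mathcal E \label{eq:volt}\\
& |S_{ij}|^2\le v_i\ell_{ij},\qquad 0\le \ell_{ij}\le\overline\ell_{ij}, && \forall (i,j)\in\mathcal E \label{eq:cone}\\
& \underline v_i\le v_i\le\overline v_i,\quad \underline p_i\le p_i\le\overline p_i,\quad \underline q_i\le q_i\le\overline q_i, && \forall i\in\mathcal N. \label{eq:box}
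\end{align}
Here $\underline v_i>0$. Lower and upper bounds may coincide, and injection bounds may be omitted. The model of \cite{cao} is the case of a tree whose root $0$ has a fixed voltage and a free injection.

We also use a standard form. A \emph{rotated cone} is the self-dual cone
\[
\{(X_0,X_1,X_2)\in\R\times\R^{h}\times\R:\ X_0,X_2\ge0,\ 2X_0X_2\ge|X_1|^2\},\qquad h\ge0,
\]
where $|\cdot|$ is the Euclidean norm. Let $\K\subset\R^n$ be a product of $m$ such cones, and let $e\in\operatorname{int}\K$ have all blocks equal to $(1,0,1)$. Every SOCP and its dual can be written as
\[
\textbf{(P)}\ \ \min\{c^Ty:\ X=b+Ay\in\K\},\qquad
\textbf{(D)}\ \ \max\{-b^T\Lambda:\ A^T\Lambda=c,\ \Lambda\in\K\}.
\]
The gap between a primal and a dual solution is $c^Ty+b^T\Lambda=X^T\Lambda$. We denote the optimal value of (P) by $f^*$.

For OPF-SOCP, a linear inequality $g\ge0$ is the block $(g,g)$, an equation is two inequalities, and the conic inequality in \eqref{eq:cone} is the block $(v_i,S_{ij},\ell_{ij}/2)$. A convex quadratic cost is an affine function plus a positive combination of squares $g_k^2$ of linear forms. Each square is replaced by a new variable $t_k$ and the block $(t_k,g_k,1/2)$. A constant term only shifts both objectives.

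A \emph{circuit} is a sequence of operations $+,-,\times,\div$, each applied to the constant $1$ or to earlier results. Its size is the number of operations. For instance, $2^{\pm2^k}$ has size $O(k)$. \emph{PosSLP} asks whether a division-free circuit computes a positive integer. By keeping numerators and denominators separately, a PosSLP oracle can check that a circuit never divides by zero and can compare any two of its results \cite{allender}.

\section{Short Certificates of Strong Duality}

Only two assumptions are made on OPF-SOCP.
\begin{description}
\item[A1.] The data are rational, with total encoding length $N$, and $f$ is affine or convex quadratic.
\item[A2.] All limits $\overline v_i$ and $\overline\ell_{ij}$ are finite.
\end{description}
Suppose that $Ay\in\K$. By A2, the components $v$ and $\ell$ of $y$ vanish. So do $S$ and $s$, by \eqref{eq:cone} and \eqref{eq:bal}. Only the variables $t_k\ge0$ remain, and therefore
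\begin{equation}\label{eq:B}
Ay\in\K,\ y\ne0\quad\Longrightarrow\quad c^Ty>0 .
\end{equation}

\begin{remark}\label{rmk:gap}
Condition \eqref{eq:B} implies that $A$ has full column rank. It also says that $c$ is interior to the dual cone of $\{y:Ay\in\K\}$, and this interior is $A^T(\operatorname{int}\K)$. Thus (D) is strictly feasible. By the conic duality theorem \cite{bental}, if (P) is feasible, then it attains its optimum and the duality gap is zero. This argument is standard; see \cite{guo} for a semidefinite analogue in OPF. In particular, the numerical gaps reported in \cite{cao} cannot be gaps between the exact optimal values of feasible instances of the stated model.
\end{remark}

\subsection{Reformulation of the Central Path with Regularization}

In this subsection the data may be real, $A$ has full column rank, and both (P) and (D) are strictly feasible. Fix $\mu>0$. It is well known \cite{bental} that the function $c^Ty-\mu\sum\ln(2X_0X_2-|X_1|^2)$, with one term per block, has a strictly feasible minimizer. Its optimality condition gives a feasible pair $(X^*,\Lambda^*)$ whose blocks are
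\begin{equation}\label{eq:center}
X^*=\Big(a^*,\ a^*w^*,\ \tfrac12a^*|w^*|^2+\frac{\mu}{d^*}\Big),\qquad
\Lambda^*=\Big(\tfrac12d^*|w^*|^2+\frac{\mu}{a^*},\ -d^*w^*,\ d^*\Big),
\end{equation}
with scalars $a^*,d^*>0$ and a vector $w^*$. Here and below the block index is suppressed. We call any feasible pair of this form a \emph{$\mu$-center}.

The direction $w^*$ may have to be known to exponentially many digits. We show that a few digits of the scales $a^*$ and $d^*$ are enough to recover it. Let $\bar a,\bar d>0$ be approximations whose relative errors $\alpha^*=a^*/\bar a-1$ and $\beta^*=d^*/\bar d-1$, collected over all blocks, satisfy
\begin{equation}\label{eq:advice}
|(\alpha^*,\beta^*)|\le\theta:=10^{-4}.
\end{equation}
For a parameter $\tau\ge\mu$ and unknowns $(a,w,d)$ in each block, put
\begin{equation}\label{eq:param}
X=\Big(a,\ aw,\ \tfrac12a|w|^2+\frac{\mu-\tau(d/\bar d-1)}{\bar d}\Big),\qquad
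\Lambda=\Big(\tfrac12d|w|^2+\frac{\mu-\tau(a/\bar a-1)}{\bar a},\ -dw,\ d\Big).
\end{equation}
With $\Lc$ denoting the range of $A$, the regularized system is
\begin{equation}\label{eq:sys}
X-b\in\Lc,\qquad A^T\Lambda=c .
\end{equation}
Given a basis of $\Lc^\perp$, these are $n$ polynomial equations in $n$ unknowns. They do not involve $w^*$.

The next change of coordinates is used only in the analysis. In each block define
\[
T(X_0,X_1,X_2)=\big(X_0,\ X_1-X_0w^*,\ X_2-X_1^Tw^*+\tfrac12X_0|w^*|^2\big),\qquad
D_\tau=\operatorname{diag}\Big(\frac1{\bar a},\ \sqrt{\frac{\bar d}{\bar a\tau}}\,I,\ \frac{\bar d}{\tau}\Big).
\]
Both maps multiply $X_0$ and $2X_0X_2-|X_1|^2$ by positive constants. Hence they are automorphisms of $\K$, and so are their inverse transposes. Let
\[
\alpha=\frac a{\bar a}-1,\qquad \beta=\frac d{\bar d}-1,\qquad \eta=\sqrt{\frac{\bar a\bar d}{\tau}}\,(w-w^*),\qquad \kappa=\frac\mu\tau\le1,
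\]
and let $\zeta\in\R^n$ have blocks $(\alpha,\eta,-\beta)$. For $\hat X=D_\tau TX$ and $\hat\Lambda=\tau^{-1}(D_\tau T)^{-T}\Lambda$, substitution gives
\begin{equation}\label{eq:hat}
\begin{aligned}
\hat X&=\big(1+\alpha,\ (1+\alpha)\eta,\ \tfrac12(1+\alpha)|\eta|^2+\kappa-\beta\big), &
\hat X^*&=\big(1+\alpha^*,\ 0,\ \tfrac{\kappa}{1+\beta^*}\big),\\
\hat\Lambda&=\big(\tfrac12(1+\beta)|\eta|^2+\kappa-\alpha,\ -(1+\beta)\eta,\ 1+\beta\big), &
\hat\Lambda^*&=\big(\tfrac{\kappa}{1+\alpha^*},\ 0,\ 1+\beta^*\big).
\end{aligned}
\end{equation}
Thus $\hat X-\hat X^*=\zeta+U(\zeta)$ and $\hat\Lambda^*-\hat\Lambda=\zeta+V(\zeta)$, where
\[
U=\Big(-\alpha^*,\ \alpha\eta,\ \tfrac12(1+\alpha)|\eta|^2+\frac{\kappa\beta^*}{1+\beta^*}\Big),\qquad
V=\Big(-\tfrac12(1+\beta)|\eta|^2-\frac{\kappa\alpha^*}{1+\alpha^*},\ \beta\eta,\ \beta^*\Big).
\]
Let $\Pi_\tau$ be the orthogonal projector onto $\Lc_\tau=D_\tau T\Lc$. System \eqref{eq:sys} says that $\zeta+U\in\Lc_\tau$ and $\zeta+V\in\Lc_\tau^\perp$. Equivalently,
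\begin{equation}\label{eq:F}
F(\zeta):=\zeta+(I-\Pi_\tau)U(\zeta)+\Pi_\tau V(\zeta)=0 .
\end{equation}
Systems \eqref{eq:sys} and \eqref{eq:F} differ by an invertible affine change of unknowns and an invertible linear change of equations, so their Newton iterates correspond. Finally, let $E$ be the coordinate projector onto the middle parts of all blocks, and put
\[
\omega(\tau)=\|E\Pi_\tau(I-E)\| .
\]

\begin{lem}\label{lem:newton}
For every $\tau\ge\mu$, system \eqref{eq:F} has a solution $\zeta_\tau$, with middle part $\eta_\tau$, such that
\[
|\zeta_\tau|\le5\theta,\qquad |\eta_\tau|\le5\theta\,\omega(\tau).
\]
Newton's method started at any $\zeta$ with $|\zeta|\le1/40$ is well defined, and its errors satisfy $\varepsilon_{i+1}\le5\varepsilon_i^2$ and $\varepsilon_i\le4^{-2^i}$.
\end{lem}

\begin{proof}
In one block, the second derivative of $U$ in a direction $\dot\zeta$ is
\[
\big(0,\ 2\dot\alpha\dot\eta,\ (1+\alpha)|\dot\eta|^2+2\dot\alpha\,\eta^T\dot\eta\big).
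\]
Its norm is at most $3|\dot\zeta|^2$ when $|\zeta|\le1/20$. The same bound then holds for all blocks together, and also for $V$. Moreover $U'(0)=V'(0)=0$, and $|U(0)|+|V(0)|\le3\theta$ by \eqref{eq:advice}. On the ball $|\zeta|\le1/20$, the derivative $F'$ is therefore $6$-Lipschitz and $\|F'-I\|\le0.3$.

It follows that $\zeta\mapsto\zeta-F(\zeta)$ is a contraction of this ball, with a fixed point $|\zeta_\tau|\le3\theta/0.7\le5\theta$. The usual Newton estimate gives $\varepsilon_{i+1}\le(3/0.7)\varepsilon_i^2\le5\varepsilon_i^2$. Since $\varepsilon_0\le1/40+5\theta$, the iterates stay in the ball and $5\varepsilon_i\le4^{-2^i}$.

Now apply $E$ to \eqref{eq:F}, and split $U$ and $V$ by $E$ and $I-E$. Since $E(I-\Pi_\tau)(I-E)=-E\Pi_\tau(I-E)$, we obtain at $\zeta_\tau$
\[
|\eta_\tau|\le|EU|+|EV|+\omega(\tau)\,(|U|+|V|).
\]
The blocks of $EU$ and $EV$ are $\alpha\eta$ and $\beta\eta$, so $|EU|+|EV|\le10\theta|\eta_\tau|$. Also $|U|+|V|\le3\theta+3|\zeta_\tau|^2\le4\theta$. The bound on $\eta_\tau$ follows.
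\end{proof}

When $\tau$ is decreased at fixed $(a,w,d)$, only $\eta$ changes, and it grows like $\tau^{-1/2}$. A small $\omega(\tau)$ thus allows a long step in $\tau$. The next lemma shows that $\omega$ is small away from a few critical scales.

\begin{lem}\label{lem:scales}
There is a set $\Sigma\subset\R$ of at most $2n$ points such that $\omega(2^{-t})\le5\cdot2^{-\operatorname{dist}(t,\Sigma)/2}$ for all $t$.
\end{lem}

\begin{proof}
Let $G=\operatorname{diag}(g_1,\dots,g_n)$, where $g_i$ is $0$, $1$ or $2$ on the first, middle or last part of a block, respectively. Let the columns of $M$ be a basis of $\Lc_1$. Then $2^{tG/2}M$ is a basis of $\Lc_\tau$ for $\tau=2^{-t}$. By the Cauchy--Binet formula,
\[
Z(t):=\det(M^T2^{tG}M)=\sum_{h=0}^{2n}C_h2^{th},\qquad C_h\ge0 .
\]
We compute $\sigma^2=(\ln Z)''(t)/(\ln2)^2$ in two ways. Write $\Pi=\Pi_\tau$. Differentiating the determinant and using $\Pi_{ii}=\sum_j\Pi_{ij}^2$ gives
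\[
\sigma^2=\operatorname{tr}(G^2\Pi)-\operatorname{tr}(G\Pi G\Pi)=\tfrac12\sum_{i,j}(g_i-g_j)^2\Pi_{ij}^2\ \ge\ \omega(\tau)^2 .
\]
Differentiating the sum shows that $\sigma^2$ is the variance of $h$ under the probabilities $C_h2^{th}/Z(t)$. (This is the variance formula for determinantal measures; cf.\ \cite{lyons}.)

Let $\Sigma$ be the set of breakpoints of the convex piecewise linear function $t\mapsto\max_h(\log_2C_h+th)$. There are at most $2n$ of them. If there are none, then $Z$ has one term and $\omega=0$. Otherwise let $\Delta=\operatorname{dist}(t,\Sigma)$. For $\Delta<1$ the claim follows from $\omega\le1$. For $\Delta\ge1$, a single index $h_0$ attains the maximum on all of $[t-\Delta,t+\Delta]$. Comparing terms at the two endpoints gives $C_h2^{th}\le2^{-\Delta|h-h_0|}C_{h_0}2^{th_0}$. Hence
\[
\sigma^2\le2\sum_{i\ge1}i^22^{-\Delta i}\le24\cdot2^{-\Delta}. \qedhere
\]
\end{proof}

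\begin{lem}\label{lem:circuit}
Let $k\ge1$ and $H=2^{2^k}$, and let $\mu\in[1/H,1]$ be a power of two. Suppose that some $\mu$-center has $|X^*|,|\Lambda^*|\le H$. Then a sequence of $O(n^4k^2)$ arithmetic operations, applied to $1$ and the entries of $A,b,c$, computes strictly feasible solutions $y$ and $\Lambda$ of (P) and (D) with gap at most $3m\mu$.
\end{lem}

\begin{proof}
By \eqref{eq:center}, all $a^*$ and $d^*$ lie in $[H^{-2},H]$. So \eqref{eq:advice} can be met by binary floating-point numbers $\bar a,\bar d$ with $O(\log n)$ significant bits and exponents of magnitude $O(2^k)$. Each has a circuit of size $O(k+\log n)$.

\emph{Start.} Take $\tau_0=2^{-t_0}=2^{12}H^2$ and $(a,w,d)=(\bar a,0,\bar d)$. Summing over blocks,
\[
\sum\bar a\bar d|w^*|^2\le2\sum|a^*w^*|\,|d^*w^*|\le2H^2 .
\]
Hence $|\zeta|^2\le2^{-11}$, and $|\zeta|\le1/40$.

\emph{One phase.} Add $t_0$ to $\Sigma$, which keeps the bound of Lemma~\ref{lem:scales} valid. Suppose that $\tau=2^{-t}>\mu$, with $t$ an integer, and that $|\zeta|\le1/40$. Make $k+3$ Newton steps on \eqref{eq:sys}, so that the error is at most $H^{-16}$. Then replace $t$ by
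\[
t'=\min\{t+1+\lfloor\Delta\rfloor,\ \log_2(1/\mu)\},\qquad \Delta=\operatorname{dist}(t,\Sigma).
\]
This leaves $\alpha$ and $\beta$ unchanged. It multiplies $\eta$ by $2^{(t'-t)/2}$, which is at most $2^{(1+\Delta)/2}$ and at most $\sqrt{\tau_0/\mu}\le2^6H^{3/2}$. By Lemmas~\ref{lem:newton} and~\ref{lem:scales}, in the new coordinates
\[
|\zeta|\le5\theta+25\sqrt2\,\theta+2^6H^{3/2}H^{-16}<1/40 .
\]
So the next phase can begin.

\emph{Number of phases.} In every phase but the last, $t'>t+\Delta$ and $t'\ge t+1$. Let $\sigma$ be a point of $\Sigma$ nearest to $t$. If $\sigma>t$, then the step passes $\sigma$, which happens at most $2n$ times. If $\sigma\le t$, then $\sigma\ge t_0$ and $t'-\sigma\ge\max\{1,2(t-\sigma)\}$. Since $t$ ranges over an interval of length $O(2^k)$, this happens $O(k)$ times for each $\sigma$. Hence $\tau=\mu$ is reached after $O(nk)$ phases.

\emph{Exact feasibility.} At $\tau=\mu$, make one more Newton step, from $\zeta$ to $\zeta^+$. By Lemma~\ref{lem:newton}, $|\zeta^+|\le0.004$. Let $X$ and $\Lambda$ be the first-order Taylor polynomials of \eqref{eq:param} at the old point, evaluated at the new point. By the definition of a Newton step, they satisfy \eqref{eq:sys} exactly. Since now $\kappa=1$, \eqref{eq:hat} gives
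\[
\hat X=e+\zeta^++U(\zeta)-U(0)+U'(\zeta)(\zeta^+-\zeta).
\]
Thus $|\hat X-e|<0.1$, and likewise $|\hat\Lambda-e|<0.1$. Therefore $X,\Lambda\in\operatorname{int}\K$ and
\[
X^T\Lambda=\mu\hat X^T\hat\Lambda\le\mu(\sqrt{2m}+0.1)^2\le3m\mu .
\]
Finally, $y$ is obtained from $Ay=X-b$.

All computations are made in the variables $(a,w,d)$. There are $O(nk^2)$ Newton steps. Each costs $O(n^3)$ operations by Gaussian elimination, with the choice of pivots built into the sequence. Each value of $\tau$ costs $O(k)$ operations.
\end{proof}

\begin{remark}
The sequence in Lemma~\ref{lem:circuit} depends on the instance through $\bar a$, $\bar d$, the values of $t$ and the pivots. These choices take polynomially many bits, but the lemma does not say how to find them.
\end{remark}

\subsection{Certificates for OPF-SOCP and General SOCPs}

We need one known result of real algebraic geometry, in a weak form.

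\smallskip
\noindent\textbf{Radius bound} (see \cite{basu}). \emph{There is an absolute constant $C$ with the following property. If a system of polynomial equations and weak inequalities of degree at most three, with rational coefficients and encoding length $N$, has a real solution, then it has one of norm at most $2^{2^{N^C}}$.}
\smallskip

Coefficients $2^{\pm2^k}$ may be used at the cost of $O(k)$ additional squaring equations. The conditions defining a $\mu$-center form such a system once $\mu/a^*$ and $\mu/d^*$ are named as variables. Lemma~\ref{lem:circuit} therefore gives the following.
\begin{itemize}
\item[$(\ast)$] Let (P) and (D) be strictly feasible, with $A$ of full column rank. Let their data be rational of length $N$, except that $b$ may also contain terms $2^{\pm2^{j}}$ with $j\le k$. Then a circuit of size $\poly(N,k)$ computes a feasible primal-dual pair with gap less than $2^{-2^k}$.
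\end{itemize}

\begin{thm}\label{thm:opf}
Consider OPF-SOCP on any network under A1--A2.
\begin{enumerate}
\item[(i)] If it is feasible, then for every $k\ge1$ a circuit of size $\poly(N,k)$ computes a feasible solution $\Lambda$ of (D) and a vector $y$ such that, with $\epsilon=2^{-2^k}$,
\[
f^*-\epsilon\le-b^T\Lambda\le f^*,\qquad b+Ay+\epsilon e\in\K,\qquad |c^Ty-f^*|\le\epsilon .
\]
\item[(ii)] If it is feasible and $\vartheta<f^*$ is a rational number of length $N'$, then a circuit of size $\poly(N,N')$ computes a feasible solution $\Lambda$ of (D) with $-b^T\Lambda>\vartheta$.
\item[(iii)] If it is infeasible, then a circuit of size $\poly(N)$ computes $\Lambda\in\K$ with $A^T\Lambda=0$ and $b^T\Lambda<0$.
\end{enumerate}
Parts (i) and (ii) hold for every feasible rational SOCP that satisfies \eqref{eq:B}.
\end{thm}

\begin{proof}
(i) Let $\delta=\epsilon/4$. By Remark~\ref{rmk:gap}, there is a feasible primal-dual pair with gap at most $\delta$. By the radius bound, there is one whose dual part $\Lambda_\delta$ has norm at most $2^{2^{\poly(N,k)}}$. Choose $\epsilon'=2^{-2^{k'}}$, with $k'=\poly(N,k)$, so that $\epsilon'\le\delta$ and $\epsilon'e^T\Lambda_\delta\le\delta$.

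Replace $b$ by $b+\epsilon'e$. This makes (P) strictly feasible and does not change the feasible set of (D). By $(\ast)$, a circuit of size $\poly(N,k)$ computes a feasible pair $(y,\Lambda)$ of the modified problems with gap at most $\delta$. Weak duality and $e^T\Lambda\ge0$ give
\[
f^*-2\delta\le-(b+\epsilon'e)^T\Lambda_\delta\le c^Ty\le\delta-(b+\epsilon'e)^T\Lambda\le\delta-b^T\Lambda\le f^*+\delta ,
\]
which proves (i).

(ii) The system consisting of dual feasibility, $(-b^T\Lambda-\vartheta)t=1$ and $t\ge0$ is solvable by Remark~\ref{rmk:gap}. By the radius bound, $f^*-\vartheta\ge2^{-2^{\poly(N,N')}}$. Now apply (i).

(iii) Omit the cost and its blocks, so that $Ay\in\K$ implies $y=0$. The problem $\min\{t:b+Ay+te\in\K\}$ is then feasible and satisfies \eqref{eq:B}. Its optimum is attained, and hence positive. Apply (ii) to it with $\vartheta=0$, and give zero multipliers to the omitted blocks.
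\end{proof}

For the decision problem, boundedness can be dropped as well.

\begin{thm}\label{thm:socp}
Deciding whether a rational system $b+Ay\in\K$ has a real solution is in $\NP^{\PosSLP}\cap\coNP^{\PosSLP}$. If the system is strictly feasible, then a circuit of polynomial size computes a strictly feasible point.
\end{thm}

\begin{proof}
Apply the radius bound to the given system, and to the system $b+Ay-te\in\K$, $tt'=1$, $t\ge0$. We obtain $R=2^{2^{\poly(N)}}$ such that the value
\[
t^*=\min\{t:\ b+Ay+te\in\K,\ \ -R\le y_i\le R\ \ \forall i\}
\]
has two properties. First, $t^*\le0$ if and only if the given system is feasible. Second, $t^*\le-1/R$ if it is strictly feasible.

This auxiliary problem is strictly feasible and satisfies \eqref{eq:B}. As in the proof of Theorem~\ref{thm:opf}(ii), there is a number $\gamma=2^{-2^{\poly(N)}}\le1/R$, depending only on $N$, such that $t^*>0$ implies $t^*\ge\gamma$. Consequently, a primal feasible point with $t<\gamma$ proves feasibility of the given system, and a dual feasible point with positive objective proves its infeasibility. When the point is given by a circuit, either proof can be checked in polynomial time with a PosSLP oracle.

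By $(\ast)$, a circuit of polynomial size computes a feasible pair with gap less than $\gamma$. If $t^*\le0$, its primal part has $t<\gamma$. If $t^*\ge\gamma$, its dual part has positive objective. In the strictly feasible case $t<0$, so $b+Ay\in\operatorname{int}\K$.
\end{proof}

\section{Hardness of Exact Verification}

We now show that the PosSLP oracle cannot be avoided. The reduction in \cite{tarasov} is to semidefinite programs. In \eqref{eq:cone}, however, the factor $v_i$ is confined to a narrow band. We therefore give a reduction that uses only convex quadratic inequalities. Apart from the network variables and (P), (D), the notation of this section is local.

\begin{lem}\label{lem:qcqp}
From an instance of PosSLP one can construct in polynomial time a rational system
\begin{equation}\label{eq:parab}
\Phi(u,y)=\phi,\qquad u_k^2\le y_k\quad\forall k,
\end{equation}
with $\Phi$ linear, that has the following properties. For a no-instance it has no solution. For a yes-instance it has a solution whose entries are at most $10^{-4}$ in absolute value.
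\end{lem}

\begin{proof}
Let the given circuit compute $g_0=1,g_1,\dots,g_L$, where $L\ge1$. Then $|g_i|\le B:=2^{2^L}$.

\emph{Step 1: approximate squaring gates.} For real $\gamma$, let $\alpha$ be the real root of $\alpha+\alpha^3=\gamma$, and put $\psi(\gamma)=\alpha^2$. For $|\gamma|\le1$ we have $0\le\gamma^2-\psi(\gamma)\le3\gamma^4$. So for $|h|,|h'|\le1$, the quantity
\[
h\star h'=\psi\big(\tfrac{h+h'}2\big)-\psi\big(\tfrac{h-h'}2\big)
\]
differs from $hh'$ by at most $3\max\{|h|,|h'|\}^4$.

Let $\delta\in(0,1/2]$ be a rational number, chosen below. Applying $\psi$ to $\delta$ a total of $2L+4$ times gives a number $\lambda$ with $0<\lambda\le\delta^{2^{2L+4}}$. Put $h_{0,0}=\lambda$. For $l=1,\dots,L$, put $h_{l,i}=h_{l-1,i}\star h_{l-1,0}$ for $i<l$, and
\[
h_{l,l}=\begin{cases}h_{l-1,i}\star h_{l-1,j}&\text{if }g_l=g_ig_j,\\ (h_{l-1,i}\pm h_{l-1,j})\star h_{l-1,0}&\text{if }g_l=g_i\pm g_j.\end{cases}
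\]
Let $\varepsilon_l=\max_i|h_{l,i}\lambda^{-2^l}-g_i|$, so that $\varepsilon_0=0$. If $\varepsilon_{l-1}\le1$, then all factors at level $l$ are at most $4B\lambda^{2^{l-1}}\le\delta$ in absolute value, and
\[
\varepsilon_l\le12B\varepsilon_{l-1}+768B^4\lambda^2 .
\]
By induction, $\varepsilon_l\le768(12B)^LB^4\lambda^2\le2^{2^{2L+3}}\lambda^2<1/4$. Since $g_L$ is an integer,
\begin{equation}\label{eq:test}
g_L>0\iff2h_{L,L}-h_{L,0}\ge0 .
\end{equation}

Number the $M=O(L^2)$ evaluations of $\psi$ in order. The $i$th has an input $\gamma_i$, a root $\alpha_i$ and an output $\beta_i$. Here $\gamma_1=\delta$, and every later $\gamma_i$ is a linear form in $\beta_1,\dots,\beta_{i-1}$ whose absolute coefficients sum to at most $3$. Regard $\xi=(\alpha_i,\beta_i)_{i\le M}$ as a vector of variables. Its intended value $\xi^*$ has entries at most $\delta$ in absolute value. It is a zero of the map $Q(\xi)$ with components
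\[
\alpha_i+\alpha_i\beta_i-\gamma_i,\qquad \beta_i-\alpha_i^2,\qquad i=1,\dots,M.
\]

\emph{Step 2: isolating $\xi^*$ by convex inequalities.} Define
\[
W(\xi)=\sum_{i=1}^M16^{M-i}\,(\alpha_i^2+\beta_i^2-\alpha_i\gamma_i).
\]
Multiplying $\alpha_i+\alpha_i^3=\gamma_i$ by $\alpha_i$ shows that $W(\xi^*)=0$. For $i\ge2$ we have $\alpha_i\gamma_i\le\frac12\alpha_i^2+\frac92\sum_{j<i}\beta_j^2$. Because $\frac92\sum_{j\ge1}16^{-j}=0.3$, the quadratic part of $W$ is at least $|\xi|^2/2$. The rest of $W$ is $-16^{M-1}\delta\alpha_1$. Hence the inequalities
\begin{equation}\label{eq:pin}
4W(\xi)\pm Q_j(\xi)\le0,\qquad j=1,\dots,2M,
\end{equation}
are convex, and $\xi^*$ satisfies them.

Let $\xi$ be any solution of \eqref{eq:pin}. Below, $C$ denotes constants of size $2^{O(M)}$ that do not depend on $\delta$. Since $W(\xi)\le0$, we have $|\xi|\le C\delta$, and the same holds for $\xi^*$. On this ball $|\nabla W|\le C\delta$, so
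\[
\max_j|Q_j(\xi)|\le4\big(W(\xi^*)-W(\xi)\big)\le C\delta\,|\xi-\xi^*| .
\]
The linear part $J$ of $Q$ is invertible with $\|J^{-1}\|_\infty\le4$, and $|Q(\xi)-J(\xi-\xi^*)|\le C\delta|\xi-\xi^*|$. Together these bounds give $|\xi-\xi^*|\le C\delta|\xi-\xi^*|$. Thus $\xi=\xi^*$ once $\delta<1/C$. So \eqref{eq:pin} together with the linear inequality in \eqref{eq:test} is solvable exactly when $g_L>0$.

\emph{Step 3: normal form.} Take the coordinates of $\xi$ as some of the variables $u_k$. A rational $LDL^T$ factorization writes the quadratic part of each inequality as a positive combination of squares of linear forms, none of which depends on $\delta$. Name each form as a new $u_k$ and replace its square by $y_k$. Turn each inequality into an equation by using a further $y_k$ as a slack. This gives an equivalent system \eqref{eq:parab}. For a yes-instance, $\xi^*$ extends to a solution with entries at most $2^{\poly(M)}\delta$. It suffices to choose $\delta=2^{-\poly(M)}$.
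\end{proof}

\begin{thm}\label{thm:hard}
PosSLP has a polynomial-time many-one reduction to each of the following problems for OPF-SOCP under A1--A2.
\begin{enumerate}
\item[(a)] Decide whether $f^*\le0$, for a star network with identical lines, limits $-1\le p_i,q_i\le1$ at every leaf, and a nonseparable convex quadratic cost. These instances satisfy all the conditions of \cite{cao}.
\item[(b)] Decide whether (D) attains its optimum, for a feasible instance that is as in (a) except that one leaf has a mandatory reactive load.
\item[(c)] Decide feasibility, for a meshed network with $r_{ij},x_{ij}>0$ in which voltages and injections may be fixed.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take one leaf for each pair $(u_k,y_k)$ in \eqref{eq:parab}, with its line oriented toward the root. Set $v_0=1$, $r=x=1/10$, $\overline\ell=1$ and $0.81\le v\le1.21$. On each leaf define
\[
y=v-1,\qquad u=p/5-y,\qquad o=\ell/50-y .
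\]
If $o=0$, then \eqref{eq:volt} gives $p=5(y+u)$ and $q=5(y-u)$. The conic inequality becomes $50(u^2+y^2)\le50y(1+y)$, that is, $u^2\le y$. If moreover $|u|,|y|\le10^{-4}$, then all limits hold. Let $f=|\mathcal R|^2$, where $\mathcal R=(\Phi(u,y)-\phi,\ o)$. The optimum is attained, so $f^*\le0$ exactly for yes-instances.

(b) Add one more leaf with the same data, except that $-1\le q\le-9/10$. By \eqref{eq:volt}, its conic inequality is
\[
(p-\ell/10)^2+(q-\ell/10)^2\le\ell .
\]
Hence $q\ge\ell/10-\sqrt\ell\ge-9/10$. The only feasible state of this leaf is $\ell=1$, $q=-9/10$, $p=1/10$, $v=0.82$. Put $\pi=p-1/10$, and replace $\phi$ by $(1+\pi)\phi$ in $\mathcal R$. This does not change $f^*$.

Suppose that $f^*=0$. Then $f^*$ is also the unconstrained minimum of $f$. The unconstrained problem is strictly feasible, so its dual optimum is attained. Adding zero multipliers for \eqref{eq:bal}--\eqref{eq:box} gives an optimal solution of (D).

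Suppose that $f^*>0$, and let $\mathcal R$ be the residual at an optimum. The residual $\mathcal R_0=(-\phi,0)$ is also feasible, with zero flow on the original leaves. By convexity $\mathcal R^T(\mathcal R_0-\mathcal R)\ge0$, and so
\[
\partial f/\partial\pi=2\mathcal R^T\mathcal R_0\ge2f^*>0 .
\]
Now take a small $\pi<0$. Keep $q$ and $\ell$ on the new leaf fixed, and adjust the other variables so that \eqref{eq:bal}, \eqref{eq:volt} and the cost blocks hold with equality. The objective falls by a term of order $|\pi|$, while $\operatorname{dist}(X,\K)\le\pi^2$. A dual optimum $\Lambda$ would bound the fall by $-\Lambda^TX\le|\Lambda|\pi^2$. So there is none.

(c) On each line write $S-z\ell/2=P+\mathbf iQ$. Then $s_i$ is the net outflow of $P+\mathbf iQ$ at node $i$, plus half the sum of $z\ell$ over the incident lines. Equation \eqref{eq:volt} and the conic inequality become
\begin{equation}\label{eq:mid}
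v_i-v_j=2(rP+xQ),\qquad P^2+Q^2\le\ell\,\frac{v_i+v_j}2-\frac{|z|^2\ell^2}4 .
\end{equation}
At every node, fix $p_i$ to half the sum of $r\overline\ell$ over the incident lines. Summing over nodes forces $\ell=\overline\ell$ everywhere, and $P$ is then a circulation. Through the bounds on $q_i$, the net outflow of $Q$ at a node can be prescribed or left free.

Unless stated otherwise, every node has $v=1$, and every line has $x=10^{-3}$, $\overline\ell=10^3$ and a ratio $\rho=r/x\in[1,3]$. Between two such nodes $Q=-\rho P$. A \emph{wire} consists of two lines joined at a node with free $q$. It carries one flow $P$, and the ratios at its two ends can be chosen independently. There is one \emph{ground} node with free $q$, whose balance of $P$ follows from the other balances. We use three gadgets, the first two in the spirit of the flow reductions in \cite{itai}.

\emph{Copy.} Take a node with zero net outflow of $Q$ and three wires of ratios $1,2,3$. Its outflows of $P$ are exactly the triples $(t,-2t,t)$. A chain of such nodes, fed from ground, therefore provides wires that carry $w,w/2,w/4,\dots$ for a free variable $w$. Unused wires return to ground.

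\emph{Equation.} Let a node receive flows $w_k$ on wires of ratios $2+\nu c_k$, where $\nu>0$ is small enough that $|\nu c_k|\le1$. Join it to ground by a wire of ratio $2$. Its net outflow of $Q$ is $\nu\sum c_kw_k$. Prescribing this outflow imposes any desired rational linear equation.

\emph{Parabola.} Take nodes $i,j$ with $0.81\le v\le1.21$ and zero net outflow of $Q$. Join them by a special line with $r=x=3/5$ and $\overline\ell=2$. Feed variables $w_1,w_2$ into $i$ and $w_3,w_4$ into $j$, in each case on wires of ratios $1$ and $2$. The special line carries $P=w_1+w_2=-w_3-w_4$, and the two reactive balances are
\[
10^3(v_i-1)+\tfrac56(v_i-v_j)+w_2=0,\qquad 10^3(v_j-1)+\tfrac56(v_j-v_i)+w_4=0 .
\]
Impose $w_4=w_2$ by an equation gadget. Then $v_i=v_j=1-10^{-3}w_2$, and on the special line \eqref{eq:mid} reads $P^2\le v_i-9/25$. With $u=P-4/5$ and $y=v_i-1-8u/5$, this is $u^2\le y$. The pair $(u,y)$ is an invertible affine function of $(w_1,w_2)$.

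Use one parabola gadget for each pair in \eqref{eq:parab}, and impose $\Phi(u,y)=\phi$ by copy and equation gadgets. Every feasible point of the network then solves \eqref{eq:parab}. Conversely, a solution with entries at most $10^{-4}$ has $|w_1|,\dots,|w_4|\le1.1$ in every gadget and $|v-1|\le3\cdot10^{-4}$ at every node. For an equation with $h$ terms, use copies $w/2^j$ with $2^j\ge h$. Then no wire carries more than $3$ in absolute value. On every line that is not special, the left side of the inequality in \eqref{eq:mid} is below $100$ and the right side is above $900$. So the network is feasible.
\end{proof}

\begin{cor}\label{cor:equiv}
Consider these five problems with rational data: feasibility of SOCPs; feasibility of systems of convex quadratic inequalities; and, for OPF-SOCP on arbitrary networks under A1--A2, feasibility, the test $f^*\le\vartheta$, and the existence of a primal-dual optimal pair. Each is PosSLP-hard and lies in $\NP^{\PosSLP}\cap\coNP^{\PosSLP}$. For each of them, membership in $\NP$, membership in $\coNP$, and $\PosSLP\in\NP$ are equivalent.
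\end{cor}

\begin{proof}
Hardness is given by Lemma~\ref{lem:qcqp} and Theorem~\ref{thm:hard}. Each problem is an SOCP feasibility problem, so Theorem~\ref{thm:socp} applies. For the last two this uses Remark~\ref{rmk:gap}: add $c^Ty\le\vartheta$ to the constraints of (P), or add $c^Ty+b^T\Lambda\le0$ to those of (P) and (D).

An integer $g$ satisfies $g\le0$ exactly when $1-g>0$. Hence PosSLP is in $\NP$ if and only if it is in $\coNP$. In that case every oracle answer can be guessed together with a proof, and $\NP^{\PosSLP}=\NP$. Conversely, if one of the five problems is in $\NP$ or in $\coNP$, then so is PosSLP.
\end{proof}

In summary, under A1--A2 the conic model keeps the short dual proofs of the LP model on every network, provided that numbers are written as circuits. On the other hand, the sufficient conditions of \cite{cao} cannot be completed to a polynomial-time test for dual attainment in their model, with general convex quadratic costs, unless $\PosSLP\in\mathrm P$. Two questions remain open here: the exact complexity of radial instances with separable costs, and whether Theorem~\ref{thm:socp} extends to semidefinite programs.

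\end{document}
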